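\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\K}{\mathrm{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Covariance Estimate\\ for the Generalized Nonparanormal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear diagonal transformation of a Gaussian vector usually destroys the zeros of its precision matrix. Shah, Lladser and Morrison showed that, for weak interactions, the zeros survive up to a second-order error. Their proof rests on an exact series for the transformed covariance, a Neumann series, and three approximation lemmas. We prove their main theorem, with the same coefficients and over the same range, by applying $e^{-q}=1-q+\Oh(q^2e^{|q|})$ once to the Gaussian density. The argument never uses the covariance matrix of the Gaussian, and it works for all measurable transformations of at most exponential growth. As a by-product, the two-dimensional case of the theorem implies an error bound that is independent of the dimension.
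\end{abstract}

\section{Introduction}

The conditional independence graph of a Gaussian vector can be read from the zeros of its precision matrix. Few other distributions have this property, so it is useful to know when it holds approximately. A natural class to examine is that of diagonal transformations,
\[
\bm Z=(f_1(X_1),\dots,f_d(X_d))\sim\pi,\qquad \bm X\sim\rho=\mathcal N(\bm 0,\Sigma_\rho).
\]
For monotone $f_i$, this is the nonparanormal of \citet{liu2009}. Without monotonicity, it is the \emph{generalized nonparanormal} of \citet{shah2025}. We write $\Sigma_\pi$ for the covariance of $\bm Z$, and $\Gamma_\rho$, $\Gamma_\pi$ for the two precision matrices.

Suppose that $\Gamma_\rho=I+B$, where $B$ has zero diagonal and operator norm $\|B\|\le\delta<1/2$, and put $\epsilon=\delta/(1-\delta)$. The main theorem of \citet[Section~3]{shah2025} says that, for fixed $d$ and under a bound on the Taylor coefficients of each $f_i$,
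\begin{equation}\label{eq:goal}
\Sigma_\pi=\K-\Lambda B\Lambda+E',\qquad \|E'\|=\Oh(\epsilon^2).
\end{equation}
Here $\K$ and $\Lambda$ are explicit diagonal matrices that depend only on the $f_i$. The result extends work of \citet{morrison2022} on a single odd transformation.

The existing proof goes from $\Gamma_\rho$ to $\Sigma_\rho$ and then to $\Sigma_\pi$. The first step is a Neumann series. The second is an exact series for the entries of $\Sigma_\pi$, which \citet[Theorem~3.3]{morrison2024} derive from Wick's formula. Three lemmas then truncate this series and correct its coefficients, on and off the diagonal, for the fact that the $X_i$ do not have unit variance. The shortest alternative we know of obtains the series from Hermite polynomials, as is usual in the study of random kernel matrices; \citet[Section~3]{chouard2023} proves closely related estimates in this way. That approach replaces Wick's formula by the completeness of the Hermite basis and its orthogonality relations for correlated variables. One still has to expand $\Sigma_\rho$, bound the tail of the series, and correct for the variances.

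In this paper, we go from $\Gamma_\rho$ to $\Sigma_\pi$ directly, and none of these steps is needed. The density of $\bm X$ is proportional to the standard normal density times $\exp(-\sum_{k<l}B_{kl}x_kx_l)$. Linearizing this factor leaves expectations of products of \emph{independent} variables, and \eqref{eq:goal} can be read off from them.

The device itself is old. It is the first order of the high-temperature expansion of statistical physics \citep{plefka1982}, which is closely tied to the mean-field estimation of couplings from an inverse covariance \citep{kappen1998}; see \citet{maillard2019} for such expansions with continuous variables. Our contribution is to observe that this one step, with its elementary remainder bound, proves \eqref{eq:goal} in full.

\subsection{Example}\label{ssec:ex}

Take the example of \citet{shah2025}: a cycle on eight nodes with edge weight $\alpha=1/22$, and $f_i(x)=x^3$. Let $\xi_1,\dots,\xi_8$ be independent standard normal variables. To first order in $\alpha$,
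\[
\E[Z_1Z_2]\approx\E\big[\xi_1^3\xi_2^3\,\big(1-\alpha(\xi_1\xi_2+\xi_2\xi_3+\dots+\xi_8\xi_1)\big)\big]
=-\alpha\,\E[\xi_1^4]\,\E[\xi_2^4]=-9\alpha .
\]
Every edge other than $\{1,2\}$ brings an independent factor of mean zero and drops out. For a non-adjacent pair, all the edges drop out. The variances are close to $\E[\xi_1^6]=15$, so an edge entry of $\Gamma_\pi$ should be near $9\alpha/15^2\approx0.0018$, which is the value reported in that paper. Our proof is this calculation together with a bound on the remainder.

Section~\ref{sec:mom} expresses the entries of $\K$ and $\Lambda$ as univariate moments. Section~\ref{sec:est} proves \eqref{eq:goal} and then inverts it. Section~\ref{sec:dim}, which is not needed for \eqref{eq:goal}, removes the dependence on $d$. Section~\ref{sec:dis} contains closing comments.

\section{Univariate Moments of the Transformations}\label{sec:mom}

Our only assumption is that each $f_i$ is measurable and, for some constants $C,M\ge0$,
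\begin{equation}\label{eq:growth}
|f_i(x)|\le Ce^{M|x|}\qquad\text{for all }x\in\mathbb R.
\end{equation}
With $\xi$ a standard normal variable, define
\begin{equation}\label{eq:const}
\kappa_i:=\Var f_i(\xi),\qquad \lambda_i:=\E[\xi f_i(\xi)],\qquad \K:=\diag(\kappa_i),\qquad \Lambda:=\diag(\lambda_i).
\end{equation}

The functions treated by \citet{shah2025} are those with
\begin{equation}\label{eq:der}
f_i(x)=\sum_{a\ge0}f_i^{(a)}(0)\frac{x^a}{a!},\qquad |f_i^{(a)}(0)|\le CM^a\quad\text{for all }a\ge 0.
\end{equation}
Summing the series shows that they satisfy \eqref{eq:growth}.\footnote{That paper says ``smooth'' and displays only the derivative bound. Equality with the Taylor series is part of the hypothesis of \citet[Theorem~3.3]{morrison2024}, on which it relies, and is necessary for the series form of the coefficients: $e^{-1/x^2}$ has all derivatives zero at the origin but has positive variance. Constants that vary with $i$ can be replaced by their maxima.}
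In that paper, $\kappa_i$ and $\lambda_i$ are defined through the functions
\[
F_{ki}(x):=\sum_{u\ge0}\frac{f_i^{(2u+k)}(0)}{u!}\,x^u .
\]
The next lemma checks that those definitions agree with \eqref{eq:const}, and it is used for nothing else. It is classical, being Parseval's identity for Hermite polynomials in a different notation. We give a direct proof to keep the paper self-contained.

\begin{lemma}\label{lem:const}
If $f_i$ satisfies \eqref{eq:der}, then $\lambda_i=F_{1i}(1/2)$ and $\kappa_i=\sum_{k\ge1}F_{ki}^2(1/2)/k!$.
\end{lemma}

\begin{proof}
Write $f=f_i$ and $c_k=F_{ki}(1/2)$. The odd moments of $\xi$ vanish and $\E[\xi^{2u}]=(2u)!/(2^uu!)$. Averaging $f(t+\xi)=\sum_{k,m}f^{(k+m)}(0)\,t^k\xi^m/(k!\,m!)$ therefore gives $\E f(t+\xi)=\sum_k c_kt^k/k!$. Completing the square gives $\E[e^{t\xi}f(\xi)]=e^{t^2/2}\,\E f(t+\xi)$, and comparing coefficients of $t^a$ yields
\[
\frac{\E[\xi^af(\xi)]}{a!}=\sum_{2u+k=a}\frac{c_k}{k!\,2^uu!}.
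\]
The cases $a=0,1$ read $\E f(\xi)=c_0$ and $\lambda_i=c_1$. Multiplying by $f^{(a)}(0)$ and summing over $a$ gives $\E[f(\xi)^2]=\sum_{k\ge0}c_k^2/k!$, from which we subtract $c_0^2$. All the interchanges are justified by absolute convergence, since $|c_k|\le CM^ke^{M^2/2}$ and each series under an expectation is dominated by a multiple of $e^{b|\xi|}$ for some $b$.
\end{proof}

\section{Estimates of the Covariance, $\Sigma_\pi$, and the Precision, $\Gamma_\pi$}\label{sec:est}

Throughout, $\|\cdot\|$ is the Euclidean norm on vectors and the induced operator norm on matrices. By Lemma~\ref{lem:const} and the inequality $\delta\le\epsilon$, the following statement contains the main theorem of \citet{shah2025}.

\begin{theorem}\label{thm:main}
Let each $f_i$ satisfy \eqref{eq:growth}. If $\Gamma_\rho=I+B$, with $\|B\|\le\delta<1/2$ and $B_{ii}=0$ for all $i$, then
\[
\Sigma_\pi=\K-\Lambda B\Lambda+E',\qquad \|E'\|=\Oh(\delta^2),
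\]
where the implied constant depends only on $d$, $C$ and $M$.
\end{theorem}

\begin{proof}
Let $\bm\xi\sim\mathcal N(\bm 0,I)$ and $q:=\frac12\bm\xi^{\top}B\bm\xi=\sum_{k<l}B_{kl}\xi_k\xi_l$. Comparing the densities of $\bm X$ and $\bm\xi$ shows that, for any measurable $h$ of at most exponential growth,
\[
\E h(\bm X)=\frac{\E[h(\bm\xi)e^{-q}]}{\E[e^{-q}]}.
\]
Since $|q|\le\delta\|\bm\xi\|^2/2$ and $\delta<1/2$, Taylor's theorem gives
\[
0\le e^{-q}-(1-q)\le q^2e^{|q|}\le\delta^2\,\|\bm\xi\|^4e^{\|\bm\xi\|^2/4}.
\]
The right side remains integrable after multiplication by $|h(\bm\xi)|$, because the density of $\bm\xi$ decays like $e^{-\|\bm x\|^2/2}$. So the numerator is $\E[h(\bm\xi)(1-q)]+\Oh(\delta^2)$. As $\E q=0$, the denominator lies between $1$ and $1+\Oh(\delta^2)$. Hence
\begin{equation}\label{eq:lin}
\E h(\bm X)=\E h(\bm\xi)-\sum_{k<l}B_{kl}\,\E[h(\bm\xi)\,\xi_k\xi_l]+\Oh(\delta^2).
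\end{equation}
By independence, the $(k,l)$ term vanishes unless $h$ depends on both $\xi_k$ and $\xi_l$.

Adding constants to the $f_i$ changes none of $\Sigma_\pi$, $\K$, $\Lambda$, so we may assume $\E f_i(\xi_i)=0$. Taking $h(\bm x)$ to be $f_i(x_i)$, $f_i(x_i)^2$, and $f_i(x_i)f_j(x_j)$ with $i\ne j$, we get
\[
\E Z_i=\Oh(\delta^2),\qquad \E[Z_i^2]=\kappa_i+\Oh(\delta^2),\qquad \E[Z_iZ_j]=-\lambda_iB_{ij}\lambda_j+\Oh(\delta^2).
\]
Thus $\|E'\|\le d\max_{i,j}|E'_{ij}|=\Oh(\delta^2)$.
\end{proof}

\begin{remark}\label{rem:sharp}
The exponent $2$ is sharp, even for odd transformations. If $f_i(x)=x$ for all $i$, then $E'=B^2(I+B)^{-1}$, whose norm is at least $\frac23\|B\|^2$. In particular, the bound $\Oh(d\epsilon^3)$ stated for odd $f_i$ in a remark of \citet{shah2025} cannot hold for $E'$ itself. The conclusion drawn there, that $\|E'\|=\Oh(\epsilon^2)$ when $d\epsilon$ is bounded, is correct and follows from Corollary~\ref{cor:dim} below.
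\end{remark}

The estimate of $\Gamma_\pi$ that \citet{shah2025} deduce from their theorem follows by inversion. To cover the whole range $\delta<1/2$, we include a lower bound on $\Sigma_\pi$.

\begin{corollary}\label{cor:prec}
In the setting of Theorem~\ref{thm:main}, suppose that no $f_i$ is almost everywhere constant. Then $\Sigma_\pi$ is invertible, and
\[
\big\|\Gamma_\pi-\K^{-1}-\K^{-1}\Lambda B\Lambda\K^{-1}\big\|=\Oh(\delta^2),
\]
where the implied constant depends only on $f_1,\dots,f_d$.
\end{corollary}

\begin{proof}
The eigenvalues of $\Sigma_\rho$ lie in $[2/3,2]$. So we may write $\bm X=\sqrt{2/3}\,\bm\xi+\bm W$, with $\bm W$ a centered Gaussian vector independent of $\bm\xi$ and $\Var W_i\le4/3$. Given $\bm W$, the $Z_i$ are independent with variances $v_i(W_i)$, where $v_i(w):=\Var f_i(\sqrt{2/3}\,\xi_i+w)$ is continuous and positive. Chebyshev's inequality gives $\mathbb P(|W_i|\le2)\ge2/3$. By the law of total covariance,
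\[
\Sigma_\pi\succeq\diag\big(\E v_i(W_i)\big)\succeq cI,\qquad c:=\tfrac23\min_i\min_{|w|\le2}v_i(w)>0.
\]
Therefore $\|\Gamma_\pi\|\le1/c$, and the case $B=0$ gives $\|\K^{-1}\|\le1/c$. Now insert $D:=\Sigma_\pi-\K=-\Lambda B\Lambda+E'$, which has norm $\Oh(\delta)$, into the identity
\[
\Gamma_\pi=\K^{-1}-\K^{-1}D\K^{-1}+\K^{-1}D\,\Gamma_\pi D\K^{-1}.\qedhere
\]
\end{proof}

\section{Dependence on the Dimension}\label{sec:dim}

Like the original theorem, Theorem~\ref{thm:main} treats $d$ as fixed. Applying it to one pair of coordinates at a time removes this restriction. We split $\Sigma_\pi$ into a rescaled linear part and an entrywise quadratic remainder, as in the kernel matrix literature \citep[Section~3]{chouard2023}, with Theorem~\ref{thm:main} taking the place of the Hermite series.

\begin{corollary}\label{cor:dim}
The implied constant in Theorem~\ref{thm:main} can be chosen to depend only on $C$ and $M$.
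\end{corollary}

\begin{proof}
All implied constants in this proof depend only on $C$ and $M$. Let $A:=\Sigma_\rho-I=-B+B^2\Sigma_\rho$, so that $\|A+B\|\le2\delta^2$ and $\|A\|\le2\delta$. Since $B_{ii}=0$ and $B^2\Sigma_\rho\succeq0$, the standard deviation $s_i$ of $X_i$ satisfies $1\le s_i^2=1+A_{ii}\le1+2\delta^2$.

Let $\kappa_i(s)$ and $\lambda_i(s)$ be the moments \eqref{eq:const} of the function $x\mapsto f_i(sx)$. They are bounded and Lipschitz on $[1/2,2]$, with constants depending only on $C$ and $M$. To see this, express them through integrals against the $\mathcal N(0,s^2)$ density and differentiate in $s$ under the integral. Consequently
\[
(\Sigma_\pi)_{ii}=\kappa_i(s_i)=\kappa_i+\Oh(\delta^2),\qquad \ell_i:=\lambda_i(s_i)/s_i=\lambda_i+\Oh(\delta^2).
\]

Fix $i\ne j$, and let $r:=A_{ij}/(s_is_j)$ be the correlation of $X_i$ and $X_j$. The quadratic form of $\Sigma_\rho$ takes the values $2(1\pm r)$ on the vectors $\bm e_i/s_i\pm\bm e_j/s_j$, which have equal length. As its eigenvalues lie between $1/(1+\delta)$ and $1/(1-\delta)$, we have $\frac{1+|r|}{1-|r|}\le\frac{1+\delta}{1-\delta}$, that is, $|r|\le\delta$. With $\theta:=\sqrt{1-r^2}$, the pair $(X_i/(\theta s_i),X_j/(\theta s_j))$ has precision matrix $\left(\begin{smallmatrix}1&-r\\-r&1\end{smallmatrix}\right)$. Apply Theorem~\ref{thm:main} to this pair, with $|r|$ in place of $\delta$ and with the functions $f_i(\theta s_i\,\cdot)$ and $f_j(\theta s_j\,\cdot)$, which satisfy \eqref{eq:growth} with constants $C$ and $2M$. Since $\theta=1+\Oh(r^2)$, this gives
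\[
(\Sigma_\pi)_{ij}=r\,\lambda_i(\theta s_i)\,\lambda_j(\theta s_j)+\Oh(r^2)=\ell_iA_{ij}\ell_j+\Oh(A_{ij}^2).
\]

Put $L:=\diag(\ell_i)$. The symmetric matrix $R:=\Sigma_\pi-\K-LAL$ thus has diagonal entries $\Oh(\delta^2)$ and off-diagonal entries $\Oh(A_{ij}^2)$. Its norm is at most its largest absolute row sum, and $\sum_jA_{ij}^2\le\|A\|^2\le4\delta^2$, so $\|R\|=\Oh(\delta^2)$. Finally, the bounds on $A+B$ and $L-\Lambda$ give $\|LAL+\Lambda B\Lambda\|=\Oh(\delta^2)$, and $E'=R+LAL+\Lambda B\Lambda$.
\end{proof}

The constant in Corollary~\ref{cor:prec} then depends only on $C$, $M$ and $c$. For instance, it is independent of $d$ when the $f_i$ are drawn from a fixed finite list.

\section{Discussion}\label{sec:dis}

Equation~\eqref{eq:lin} explains why the graph survives a diagonal transformation. To first order, an edge affects an expectation only if the function being averaged involves both of its endpoints. A variance involves one coordinate, so it sees no edge. A covariance involves two, so it sees only the edge between them. The variance corrections in the earlier proofs arise from passing through $\Sigma_\rho$, and the proof of Theorem~\ref{thm:main} never meets them.

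Because the expansion is applied to the density, the transformations need no regularity. Condition~\eqref{eq:growth} covers the signed power, Gaussian CDF and step transformations used in the experiments of \citet{shah2025}, with no truncation of their support. The formula $\lambda_i=\E[\xi f_i(\xi)]$ also shows the limit of the estimate as a tool for learning graphs: an edge appears at first order exactly when the transformations at both of its endpoints are correlated with their standard normal input.

\end{document}
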